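# Strong convergence without the gate condition for products of resolvents and convex-valued nonspreading mappings in smooth or negatively curved Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass, Cholamjiak, Izuchukwu, Jolaoso and Narain used the gate condition to approximate a common minimizer of finitely many convex functions which is also fixed by finitely many multivalued $k$-strictly pseudononspreading mappings. We extend their theorem to two classes of mappings that need not satisfy this condition. The first consists of mappings with gated values, for every $k<1$ and in every Hadamard space. The second consists of nonspreading mappings ($k=0$) with arbitrary closed bounded convex values, in spaces including Hilbert spaces, Hadamard manifolds and complete CAT($\kappa$) spaces with $\kappa<0$. Here the algorithm stores one extra point per mapping and uses smaller relaxation parameters. If solutions exist, it converges strongly to the one nearest to the anchor, with no endpoint, continuity or compactness assumption. For convex-valued mappings and methods built from geodesics, resolvents and projections onto values, we show that this conclusion is impossible if $k>0$ and the space is not an $\mathbb R$-tree. For $k=0$ we characterize the proper Hadamard spaces in which the same obstruction occurs.

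*2020 Mathematics Subject Classification.* 47H04, 47H09, 47J25.

*Key words and phrases.* Multivalued nonspreading mapping, gate condition, Hadamard space, proximal point algorithm, Halpern iteration.

## 1. Introduction

Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space. We write $CB(X)$ for the family of its nonempty closed bounded subsets and $\mathcal H$ for the Pompeiu–Hausdorff metric. The fixed point set of $T:X\to CB(X)$ is $F(T)=\{p:p\in Tp\}$. The *endpoint condition* requires $Tp=\{p\}$ for every $p\in F(T)$.

A point $y\in C$ is the *gate* of $x$ in $C$ if
$$d(x,z)=d(x,y)+d(y,z)\quad\text{for all }z\in C.$$
The set $C$ is *gated* if every point has a gate in it. Singletons are gated, and so are nonempty closed convex subsets of complete $\mathbb R$-trees. The mapping $T$ satisfies the *gate condition* if there is a point $a$, called a *key*, such that every $p\in F(T)$ is the gate of $a$ in $Tp$.

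**Definition 1.1.** Let $k\in[0,1)$. A mapping $T:X\to CB(X)$ is *$k$-strictly pseudononspreading* if, for all $x,y\in X$,
$$\begin{aligned}(2-k)\mathcal H^2(Tx,Ty)\le{}& kd^2(x,y)+(1-k)\big[\operatorname{dist}^2(y,Tx)+\operatorname{dist}^2(x,Ty)\big]\\&+k\big[\operatorname{dist}^2(x,Tx)+\operatorname{dist}^2(y,Ty)\big].\end{aligned}$$
For $k=0$ it is called *nonspreading*.

Single-valued nonspreading mappings were introduced by Kohsaka and Takahashi [10]; see [9] for Hadamard spaces. In 2009, Shahzad and Zegeye [18] approximated fixed points of multivalued mappings under the endpoint condition, or under a contractive condition on the nearest point selection. In 2012, Samanmit and Panyanak [17] introduced the gate condition in $\mathbb R$-trees, and in 2015 Phuengrattana [14] applied it to strictly pseudononspreading mappings. Suantai et al. [19] treated multivalued nonspreading mappings in Hilbert spaces under a form of the endpoint condition. For nonexpansive mappings, Panyanak and Suantai [13] replaced the endpoint condition in Browder's theorem by diametric regularity.

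For a proper, convex and lower semicontinuous function $f:X\to(-\infty,\infty]$ and $\lambda>0$, the resolvent is
$$J^f_\lambda x=\arg\min_{y\in X}\Big[f(y)+\frac1{2\lambda}d^2(y,x)\Big].$$
Given such functions $f_1,\dots,f_m$ and mappings $G_1,\dots,G_N:X\to CB(X)$, we seek the point of
$$\Omega=\bigcap_{i=1}^NF(G_i)\cap\bigcap_{j=1}^m\arg\min f_j$$
nearest to an anchor $u\in X$. Abass et al. [1] combined resolvents with Halpern's iteration [7] as follows:
$$\begin{cases}w_n=\gamma_nu\oplus(1-\gamma_n)x_n,\\ y_n^{(0)}=J^{f_1}_{\lambda_n}\circ\dots\circ J^{f_m}_{\lambda_n}w_n,\\ y_n^{(i)}=(1-\beta_n^{(i)})y_n^{(i-1)}\oplus\beta_n^{(i)}v_n^{(i)},\quad i=1,\dots,N,\\ x_{n+1}=y_n^{(N)}.\end{cases}\tag{1.1}$$
We state their main theorem with two implicit assumptions made explicit: the existence of the gates and a lower bound on $\lambda_n$.

**Theorem 1.2** ([1, Theorem 3.2]). *Let each $G_i$ be $\rho_i$-strictly pseudononspreading, with a key $a_i$ that has a gate in every value of $G_i$, and let $\Omega\ne\emptyset$. Let $v_n^{(i)}$ be the gate of $a_i$ in $G_iy_n^{(i-1)}$. If $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$, $\inf\lambda_n>0$ and $0<\inf_n\beta_n^{(i)}\le\sup_n\beta_n^{(i)}<1-\rho_i$, then (1.1) converges strongly to $P_\Omega u$.*

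A general tool for such results is the theorem of Khatibzadeh and Mohebbi [8, Theorem 2.3] on Halpern's iteration for demiclosed strongly quasi-nonexpansive sequences. To use it, one needs a selection whose relaxation never increases the distance to a solution, and the gate condition supplies one. This condition is restrictive. For a nonspreading mapping it forces the endpoint condition, by Lemma 3.2(1) below. Replacing the gate by the nearest point does not help, since (1.1) can then fail in the Euclidean plane (Example 4.2).

We therefore evaluate some of the mappings at a stored point. Fix $I\subseteq\{1,\dots,N\}$ and points $z_1^{(i)}\in X$ for $i\in I$. In (1.1) we take
$$v_n^{(i)}=P_{G_iz_n^{(i)}}\,y_n^{(i-1)},\qquad\begin{cases}z_n^{(i)}=y_n^{(i-1)},&i\notin I,\\ z_{n+1}^{(i)}=\beta_n^{(i)}y_n^{(i-1)}\oplus(1-\beta_n^{(i)})v_n^{(i)},&i\in I,\end{cases}\tag{1.2}$$
where $P_C$ is the metric projection onto $C$. Each mapping is still evaluated once per iteration.

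The contributions of the paper are as follows.

- Theorem 3.5 removes the gate condition for convex-valued nonspreading mappings, when $X$ is smooth (Definition 2.5) or CAT($\kappa$) with $\kappa<0$. Constant relaxation parameters below $1/3$ are allowed in Hilbert spaces; otherwise we use vanishing ones. The main new estimate is Lemma 3.4. To our knowledge, this result is new even in Hilbert spaces.
- The same theorem covers strictly pseudononspreading mappings with gated values, without a key, in every Hadamard space. This more elementary part already contains Theorem 1.2.
- Theorem 4.4 shows that restrictions on $k$ and $X$ are unavoidable for methods built from the operations in (1.1)–(1.2). For convex values and $k>0$, such methods can dispense with the gate condition exactly in $\mathbb R$-trees. For $k=0$ they can fail in the product of a tree and a line, and we determine all proper spaces in which an invariant set obstructs them.

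## 2. Preliminaries

We denote by $(1-t)x\oplus ty$ the point of the geodesic $[x,y]$ at distance $td(x,y)$ from $x$. It satisfies
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y).\tag{2.1}$$
The space is *proper* if its closed balls are compact. Put $\operatorname{gap}(A,B)=\inf\{d(a,b):a\in A,\ b\in B\}$. Using the Alexandrov angle, let
$$\langle x,y\rangle_v=d(v,x)\,d(v,y)\cos\angle_v(x,y),$$
with value $0$ if $x=v$ or $y=v$. When $v$ is understood, we write $x_t=(1-t)v\oplus tx$.

**Lemma 2.1** ([5, Chapters II.1–II.3]). *Let $C\subseteq X$ be nonempty, closed and convex.*

1. *$d^2(x,y)\ge d^2(v,x)+d^2(v,y)-2\langle x,y\rangle_v$.*
2. *The function $\operatorname{dist}(\cdot,C)$ is convex and $P_C$ is nonexpansive. A point $v\in C$ equals $P_Cx$ if and only if $\langle x,y\rangle_v\le0$ for all $y\in C$.*
3. *For fixed $v$, the number $\langle x,y\rangle_v$ is continuous and positively homogeneous in each of $x,y$. As $t\downarrow0$,*
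$$d^2(x_t,y)=d^2(v,y)-2t\langle x,y\rangle_v+o(t),$$
$$t^{-2}d^2(x_t,y_t)\to d^2(v,x)+d^2(v,y)-2\langle x,y\rangle_v.$$
4. *Local geodesics are geodesics. A quadrilateral with distinct vertices and all four angles at least $\pi/2$ bounds an isometrically embedded Euclidean rectangle.*

**Lemma 2.2** (Cauchy–Schwarz inequality [4]). *The function $y\mapsto d^2(v,y)-d^2(x,y)$ is $2d(x,v)$-Lipschitz.*

**Lemma 2.3** (Reshetnyak [15]). *For every geodesic quadrilateral in a CAT($-1$) space, there are a filled convex, possibly degenerate, quadrilateral in the hyperbolic plane and a nonexpansive map from it into the space that sends each side isometrically onto the corresponding side.*

**Lemma 2.4** ([3]; see also [1, Lemmas 2.5 and 2.6]). *The resolvent $J_\lambda^f$ is nonexpansive, $F(J^f_\lambda)=\arg\min f$, and $d(x,J^f_\lambda x)$ is nondecreasing in $\lambda$. For $p\in\arg\min f$,*
$$d^2(J_\lambda^fx,p)\le d^2(x,p)-d^2(x,J_\lambda^fx).$$

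The following is the 2-uniform smoothness of [12], required only on bounded sets.

**Definition 2.5.** Fix $o\in X$. We call $X$ *smooth with modulus* $S$ if $S:[0,\infty)\to[1,\infty)$ is nondecreasing and
$$d^2((1-t)x\oplus ty,z)\ge(1-t)d^2(x,z)+td^2(y,z)-S(r)t(1-t)d^2(x,y)\tag{2.2}$$
for all $t\in[0,1]$ and all $x,y,z$ in the closed ball $B(o,r)$.

Closed convex subsets of Hilbert spaces are smooth with $S=1$. By Hessian comparison, every finite-dimensional Hadamard manifold is smooth, with $S(r)=1+2r\sqrt{K(r)}$ if $-K(r)$ is the least sectional curvature on $B(o,r)$. Applying (2.2) on $[v,x_t]$ and differentiating at $v$ gives
$$d^2(x_t,y)\le d^2(v,y)-2t\langle x,y\rangle_v+S(r)t^2d^2(v,x)\qquad(v,x,y\in B(o,r)).\tag{2.3}$$

We also need a variant of a lemma of Saejung and Yotkaew [16].

**Lemma 2.6.** *Let $V_n\ge0$, $\gamma_n>0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Suppose that $\{\Phi_n\}$ is bounded below and $V_{n+1}\le V_n-\gamma_n\Phi_n$ for large $n$. If $V_n\to0$ along every subsequence on which $\limsup\Phi_n\le0$, then $V_n\to0$.*

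*Proof.* Fix $\varepsilon>0$. There is $c>0$ such that, for large $n$, $V_n\ge\varepsilon$ implies $\Phi_n\ge c$. Hence $V_n<\varepsilon$ infinitely often. Also $V_{n+1}\le\max\{V_n,2\varepsilon\}$ for large $n$. Thus $\limsup V_n\le2\varepsilon$. □

## 3. Main results

An *approximate fixed point sequence* (a.f.p.s.) of $T$ is a bounded sequence $\{x_n\}$ with $\operatorname{dist}(x_n,Tx_n)\to0$. We call $T$ *stable* if the class of these sequences is closed under taking termwise midpoints and under perturbations whose size tends to zero.

Let $T$ be $k$-strictly pseudononspreading, and put $h=\mathcal H(Tx,Ty)$ and $s=\operatorname{dist}(y,Ty)$. Inserting $\operatorname{dist}(y,Tx)\le h+s$ and $\operatorname{dist}(x,Ty)\le d(x,y)+s$ in Definition 1.1 gives
$$h^2\le d^2(x,y)+k\operatorname{dist}^2(x,Tx)+2s\,(h+d(x,y)+s).\tag{3.1}$$
For $y\in F(T)$ this yields $h\le d(x,y)+\sqrt k\,(d(x,y)+h)$. So $T$ is bounded on bounded sets whenever $F(T)\ne\emptyset$.

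The first lemma is in the spirit of the selection theorems for trees in [2, 11].

**Lemma 3.1.** *Let $T:X\to CB(X)$ be $k$-strictly pseudononspreading with $F(T)\neq\emptyset$.*

1. *If the values of $T$ are gated, then $T$ is stable, and $tx=P_{Tx}x$ satisfies*
$$d^2(tx,p)\le d^2(x,p)+kd^2(x,tx)\qquad(x\in X,\ p\in F(T)).$$
2. *If a key $a$ has a gate $gx$ in every $Tx$, then $x\mapsto\{gx\}$ is $k$-strictly pseudononspreading and has the same fixed points as $T$.*

*Proof.* (1) Let $q$ be the gate of $y$ in $Tx$. If $q=tx$, then $d(tx,y)\le h+s$. Otherwise $[x,q]$ and $[tx,y]$ overlap in the nondegenerate segment $[tx,q]$ and form a geodesic, so $d(tx,y)\le d(x,y)$. Now (3.1) gives the stated inequality. It also gives
$$d^2(tx_n,y_n)\le d^2(x_n,y_n)+kd^2(x_n,tx_n)+o(1)\tag{3.2}$$
for every bounded $\{x_n\}$ and every a.f.p.s. $\{y_n\}$.

If $d(x_n,y_n)\to0$, then (3.2) implies $(1-k)d^2(x_n,tx_n)\to0$. If $e_n$ are the midpoints of two a.f.p.s. $\{x_n\}$ and $\{y_n\}$, then (2.1) and (3.2) give
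$$d^2(te_n,e_n)\le\tfrac12d^2(te_n,x_n)+\tfrac12d^2(te_n,y_n)-\tfrac14d^2(x_n,y_n)\le kd^2(te_n,e_n)+o(1).$$
Thus $T$ is stable.

(2) Suppose that $d(a,gx)\le d(a,gy)$. The projection onto $B(a,d(a,gy))$ fixes $gx$ and sends all of $Ty$ to $gy$. Hence $d(gx,gy)\le\operatorname{dist}(gx,Ty)\le\mathcal H(Tx,Ty)$. The right side of Definition 1.1 can only increase when $T$ is replaced by a selection. The equality of the fixed point sets follows from the gate condition. □

A nonexpansive single-valued mapping satisfies (3.2) with $k=0$, so resolvents are stable as well.

Part (3) of the next lemma is a perturbed multivalued counterpart of the asymptotic regularity studied by Suzuki [20].

**Lemma 3.2.** *Let $T:X\to CB(X)$ be nonspreading and $p\in F(T)$.*

1. *$Tq=Tp$ for all $q\in Tp$. For every $z\in X$,*
$$\delta(z):=\operatorname{dist}^2(z,Tp)-\mathcal H^2(Tz,Tp)\ \ge\ \mathcal H^2(Tz,Tp)-\operatorname{gap}^2(Tz,Tp)\ \ge\ 0.\tag{3.3}$$
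2. *If $\{y_n\}$ is an a.f.p.s. and $\{x_n\}$ is bounded, then $\mathcal H(Tx_n,Ty_n)\le\operatorname{dist}(x_n,Ty_n)+o(1)$. In particular, $\{x_n\}$ is an a.f.p.s. if $\operatorname{dist}(x_n,Ty_n)\to0$.*
3. *Every bounded sequence with $\operatorname{dist}(z_{n+1},Tz_n)\to0$ is an a.f.p.s.*
4. *If the values of $T$ are convex, then $T$ is stable.*

*Proof.* (1) For $q\in Tp$ we have $2\mathcal H^2(Tp,Tq)\le\operatorname{dist}^2(p,Tq)\le\mathcal H^2(Tp,Tq)$, so $Tq=Tp$. Consequently
$$2\mathcal H^2(Tz,Tp)\le\operatorname{dist}^2(z,Tp)+\operatorname{dist}^2(q,Tz).$$
Take the infimum over $q\in Tp$.

(2) The numbers $h_n=\mathcal H(Tx_n,Ty_n)$ are bounded and satisfy $2h_n^2\le\operatorname{dist}^2(x_n,Ty_n)+(h_n+o(1))^2$.

(3) Put $\ell_s=\limsup_n\mathcal H^2(Tz_n,Tz_{n+s})$. For $s\ge1$,
$$2\mathcal H^2(Tz_n,Tz_{n+s})\le\mathcal H^2(Tz_{n-1},Tz_{n+s})+\mathcal H^2(Tz_n,Tz_{n+s-1})+o(1).$$
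Thus $2\ell_s\le\ell_{s+1}+\ell_{s-1}$. Since $\ell_0=0$, we get $\ell_s\ge s\ell_1$. But $\{\ell_s\}$ is bounded, so $\ell_1=0$, and (3) follows.

(4) Perturbations are covered by (2). Let $\{x_n\}$ and $\{y_n\}$ be a.f.p.s. with midpoints $e_n$. Put
$$A_n=Tx_n,\quad C_n=Ty_n,\quad h_n=\mathcal H(A_n,C_n),\quad a_n=P_{A_n}e_n,\quad b_n=P_{Te_n}a_n.$$
By convexity, $e_n$ is within $h_n/2+o(1)$ of both $A_n$ and $C_n$. By (2), the same bound holds for $\mathcal H(Te_n,A_n)$ and $\mathcal H(Te_n,C_n)$. Hence each of $e_n,b_n$ is within $h_n/2+o(1)$ of both $a_n$ and $C_n$.

Part (2) also gives $\mathcal H(Ta_n,A_n)\to0$ and
$$\operatorname{dist}(a_n,C_n)\ge\mathcal H(Ta_n,C_n)-o(1)\ge h_n-o(1).$$
The midpoint of $e_n$ and $b_n$ is within $h_n/2+o(1)$ of $C_n$, so its distance from $a_n$ is at least $h_n/2-o(1)$. Now (2.1) forces $d(e_n,b_n)\to0$, and $b_n\in Te_n$. □

Stability replaces demiclosedness, by an argument in the manner of Goebel [6].

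**Lemma 3.3.** *Suppose that finitely many stable mappings have a nonempty common fixed point set $\Omega$. Then $\Omega$ is closed and convex, and every common a.f.p.s. satisfies $\liminf d(u,x_n)\ge\operatorname{dist}(u,\Omega)$.*

*Proof.* Stability shows that limits and midpoints of points of $\Omega$ lie in $\Omega$. Let $r(x)$ be the largest of the residuals $\operatorname{dist}(x,Tx)$, and put
$$\sigma=\lim_{\varepsilon\downarrow0}\ \inf\{d(u,x):r(x)\le\varepsilon\}\le\operatorname{dist}(u,\Omega).$$
Every common a.f.p.s. has $\liminf d(u,x_n)\ge\sigma$, and there is one, $\{y_n\}$, with $d(u,y_n)\to\sigma$. The midpoints of any two subsequences of $\{y_n\}$ form a common a.f.p.s. By (2.1), the termwise distance between these subsequences tends to zero. So $\{y_n\}$ is Cauchy. Its limit lies in $\Omega$ by stability, whence $\sigma=\operatorname{dist}(u,\Omega)$. □

The next estimate explains the rule (1.2). The iterate may move away from $p$, but the stored point compensates by approaching the set $Tp$.

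**Lemma 3.4.** *Let $T:X\to CB(X)$ be nonspreading with convex values, and let $p\in F(T)$, $x,z\in X$ and $\theta\in(0,1)$. Put*
$$v=P_{Tz}x,\qquad x^+=(1-\theta)x\oplus\theta v,\qquad z^+=\theta x\oplus(1-\theta)v,$$
*$R=d(x,v)$, $\delta=\delta(z)$ and*
$$D=d^2(x^+,p)+\operatorname{dist}^2(z^+,Tp)-d^2(x,p)-\operatorname{dist}^2(z,Tp).$$

1. *If $X$ is a closed convex subset of a Hilbert space, then*
$$D\le-\delta+4\theta R\sqrt\delta-2\theta(1-\theta)R^2.$$
2. *If $X$ is smooth, $\{x\}\cup Tz\cup Tp\subseteq B(o,r)$, $\Lambda=4S(r)$ and $\Lambda\theta\le1$, then*
$$D\le-\tfrac12\delta-\tfrac12\theta R^2+\Lambda\theta^2\big(1+d^2(x,p)\big).\tag{3.4}$$
3. *If $X$ is CAT($\kappa$) with $\kappa<0$, there is $\Lambda$, depending only on $\kappa$, such that (3.4) holds whenever $\Lambda\theta\le1$.*

*Proof.* Put $H=\mathcal H(Tz,Tp)$, $g=\operatorname{gap}(Tz,Tp)$, $a=P_{Tp}v$ and $q=P_{Tz}p$. Then
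$$d(v,a),\,d(p,q)\in[g,H],\qquad H^2-g^2\le\delta,\qquad d(v,q)\le d(x,p).\tag{3.5}$$

*An estimate for smooth spaces.* Write $S=S(r)$. By (2.1) and Lemma 2.1(1),
$$d^2(x^+,p)\le d^2(x,p)-\theta(2-\theta)R^2+2\theta\langle x,p\rangle_v.$$
By (2.3),
$$\operatorname{dist}^2(z^+,Tp)\le d^2(z^+,a)\le H^2-2\theta\langle x,a\rangle_v+S\theta^2R^2.$$
To compare the two inner products, let $e(t)$ be the midpoint of $q_{2t}$ and $a_{2t}$. By (2.1) and Lemma 2.1(3), $\limsup_{t\downarrow0}t^{-2}d^2(e(t),p_t)\le\nu^2$, where $\nu\geq 0$ is given by
$$\nu^2=d^2(v,p)+d^2(v,q)+d^2(v,a)-2\langle p,q\rangle_v-2\langle p,a\rangle_v+2\langle q,a\rangle_v.$$
Hence
$$d^2(x,e(t))\le R^2-2t\langle x,p\rangle_v+2tR\nu+o(t).$$
On the other hand, (2.2) and Lemma 2.1(3) give
$$d^2(x,e(t))\ge R^2-2t\langle x,q\rangle_v-2t\langle x,a\rangle_v+o(t).$$
Since $\langle x,q\rangle_v\le0$, we obtain $\langle x,p\rangle_v-\langle x,a\rangle_v\le R\nu$. Therefore
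$$D\le-\delta-\theta\big(2-(1+S)\theta\big)R^2+2\theta R\nu.\tag{3.6}$$

(1) Here $S=1$ and $\nu=\|(v-a)-(q-p)\|$. Both $v-a$ and $q-p$ lie in the convex set $Tz-Tp$ and have norm at most $H$. Their midpoint has norm at least $g$. The parallelogram law gives $\nu^2\le4(H^2-g^2)\le4\delta$. Now use (3.6).

(2) Since $a=P_{Tp}v$, we have $d^2(v,p)\ge d^2(v,a)+d^2(a,p)$. Together with Lemma 2.1(1) and (3.5), this gives
$$\nu^2\le d^2(p,q)+d^2(p,a)-d^2(v,p)+2\langle q,a\rangle_v\le\delta+2\langle q,a\rangle_v.$$
For $0<t\le1$ the point $q_t$ lies in $Tz$, so (2.3) and (3.5) imply
$$g^2\le d^2(q_t,a)\le H^2-2t\langle q,a\rangle_v+St^2d^2(x,p).$$
Thus $\nu^2\le2\delta/t+St\,d^2(x,p)$. Taking $t=4\theta$, we get
$$2\theta R\nu\le\theta R^2+\theta\nu^2\le\theta R^2+\tfrac12\delta+4S\theta^2d^2(x,p).$$
As $(1+S)\theta\le1/2$, inequality (3.6) yields (3.4).

(3) After rescaling, which only changes $\Lambda$, assume $\kappa=-1$. Let $\varphi(y)=d^2(v,y)-d^2(x,y)$. Applying (2.1) to $d^2(x^+,p)$ and $d^2(z^+,a)$ gives
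$$D\le-\delta-2\theta(1-\theta)R^2+\theta\big(\varphi(p)-\varphi(a)\big).$$
By Lemma 2.2, $\varphi(p)-\varphi(a)\le2R\,d(a,p)$. Since $\varphi(q)\le-R^2=\varphi(v)$, we also have
$$\varphi(p)-\varphi(a)\le\varphi(p)-\varphi(q)+\varphi(v)-\varphi(a)\le4RH.$$
With $\mu=\min\{H,d(a,p)/2\}$ and $4R\mu\le R^2+4\mu^2$, we obtain
$$D\le-\delta-\theta(1-2\theta)R^2+4\theta\mu^2.\tag{3.7}$$

We claim that $\min\{\mu^2,\mu^4\}\le C\delta$ for an absolute constant $C\ge1$. If $g\le H/2$, then $\delta\ge3\mu^2/4$. So assume $g>H/2$ and $\mu>0$.

Let $\bar v\bar q\bar p\bar a$ be the quadrilateral of Lemma 2.3, and let $\bar e$ be the midpoint of $[\bar a,\bar p]$. Its distance from $[\bar v,\bar q]$ is at least $g$. Through the point of $[\bar v,\bar q]$ nearest to $\bar e$, draw the line perpendicular to the segment joining that point to $\bar e$. Let $s$ be the signed distance to this line, positive at $\bar e$. Then $s\le0$ on $[\bar v,\bar q]$, so $s(\bar a),s(\bar p)\le H$, while $s(\bar e)\ge g$. In the hyperboloid model $\sinh s$ is the restriction of a linear form, and therefore
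$$2\cosh\big(d(a,p)/2\big)\sinh s(\bar e)=\sinh s(\bar a)+\sinh s(\bar p).$$
It follows that $\cosh\mu\,\sinh g\le\sinh H$. Taking logarithms gives $\log\cosh\mu\le(H-g)\coth(\mu/2)$. Hence
$$\delta\ge\mu(H-g)\ge\mu\tanh(\mu/2)\log\cosh\mu,$$
which proves the claim.

Consequently $\mu^2\le C\delta+\sqrt{C\delta}$. If $16C\theta\le1$, then $4\theta\mu^2\le\delta/2+16C\theta^2$, and (3.7) gives (3.4) with $\Lambda=16C$. □

**Theorem 3.5.** *Let $X$ be a Hadamard space, let $f_1,\dots,f_m$ be proper, convex and lower semicontinuous, and let $G_i:X\to CB(X)$ be $\rho_i$-strictly pseudononspreading for $i=1,\dots,N$, with $\Omega\ne\emptyset$. Suppose that $G_i$ has gated values for $i\notin I$, and that $G_i$ has convex values and $\rho_i=0$ for $i\in I$. Assume that:*

1. *$\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\lambda_n\ge\lambda>0$;*
2. *$0<\inf_n\beta_n^{(i)}\le\sup_n\beta_n^{(i)}<1-\rho_i$ for $i\notin I$;*
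3. *if $I\ne\emptyset$, then $\beta_n^{(i)}=\theta_n\in(0,1)$ for $i\in I$, and one of the following holds:*

   (a) *$X$ is a closed convex subset of a Hilbert space, and $0<\inf\theta_n\le\sup\theta_n<1/3$;*

   (b) *$X$ is smooth with modulus $S$, or is CAT($\kappa$) with $\kappa<0$ (in which case put $S=1$), and the sequence $M_n=\theta_n/\gamma_n$ is nondecreasing, tends to infinity and satisfies $\gamma_nM_n^2S(cM_n)\to0$ for every $c>0$.*

*Then $\Omega$ is closed and convex. For all $u,x_1,z_1^{(i)}\in X$, the sequence generated by (1.1)–(1.2) converges strongly to $P_\Omega u$.*

*Proof.* All $G_i$ and $J_\lambda^{f_j}$ are stable, so $\Omega$ is closed and convex by Lemma 3.3. Let $p=P_\Omega u$ and $R_{n,i}=d(y_n^{(i-1)},v_n^{(i)})$. For $i\in I$, let $\eta_{n,i}=\operatorname{dist}(z_n^{(i)},G_ip)$, and let $\delta_{n,i}$ be the quantity (3.3) for $G_i$ at $z_n^{(i)}$. Let $Q_n$ be the sum of the squared lengths of the $m$ resolvent steps in iteration $n$. Define
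$$V_n=d^2(x_n,p)+\sum_{i\in I}\eta_{n,i}^2,\qquad E_n=Q_n+\sum_{i=1}^NR_{n,i}^2+\sum_{i\in I}\delta_{n,i}.$$
Below, $C$ denotes constants independent of $n$.

Every intermediate point $y$ in the passage from $w_n$ to $x_{n+1}$ satisfies
$$d(y,x_n)\le\gamma_nd(u,x_n)+(m+N)\sqrt{E_n}.\tag{3.8}$$
By (3.3), $\eta_{n,i}^2\le d^2(v_n^{(i)},p)+2\delta_{n,i}$. Hence
$$V_n+\max_id^2(y_n^{(i)},p)\le C\big(d^2(x_n,p)+E_n+\gamma_n^2\big).\tag{3.9}$$
Moreover, (2.1) and Lemma 3.1(1) give
$$\begin{aligned}d^2(w_n,p)&\le d^2(x_n,p)-\gamma_n\big[d^2(x_n,p)+(1-\gamma_n)d^2(u,x_n)-d^2(u,p)\big],\\ d^2(y_n^{(i)},p)&\le d^2(y_n^{(i-1)},p)-\beta_n^{(i)}(1-\rho_i-\beta_n^{(i)})R_{n,i}^2\qquad(i\notin I).\end{aligned}\tag{3.10}$$

We shall prove that, for large $n$,
$$\begin{gathered}V_{n+1}\le V_n-\gamma_n\Phi_n,\\ \Phi_n=\tfrac12d^2(x_n,p)+L_nE_n+(1-\gamma_n)d^2(u,x_n)-d^2(u,p)-\varepsilon_n,\end{gathered}\tag{3.11}$$
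where $L_n\to\infty$ and $\varepsilon_n\to0$. We shall also arrange the following property.

(∗) Along any subsequence on which $x_n$ is bounded and $E_n\to0$, the points $z_n^{(i)}$ form an a.f.p.s. of $G_i$ for every $i\in I$.

**Case A: $I=\emptyset$, or (a) holds.** The quadratic form in $(\sqrt\delta,R)$ in Lemma 3.4(1) is negative definite for $0<\theta<1/3$, uniformly on compact subintervals. Adding that estimate, (3.10) and Lemma 2.4 over one iteration gives (3.11), with $\varepsilon_n=0$ and $L_n=c_0/\gamma_n$ for some $c_0>0$.

For $i\in I$, the definition of the stored point gives $d(z_n^{(i)},x_n)\le(N+1)\sqrt{E_{n-1}}$. Now replace
$$V_n\ \text{by}\ V_n+\tfrac{c_0}2E_{n-1},\qquad E_n\ \text{by}\ E_n+E_{n-1},\qquad L_n\ \text{by}\ L_n/2.$$
Inequalities (3.8), (3.9) and (3.11) remain valid. Along a subsequence as in (∗), we then have $d(z_n^{(i)},x_n)\to0$ and $\operatorname{dist}(x_n,G_iz_n^{(i)})\to0$. This proves (∗).

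**Case B: $I\ne\emptyset$ and (b) holds.** We first bound the growth of the iterates. Since $\theta_n\to0$, there is $n_0$ such that $\theta_n\le1/2$ and $M_n\ge1$ for $n\ge n_0$. Let $\omega=\max_{i\in I}\operatorname{diam}G_ip$. Choose $c>d(u,p)+4^N\omega$ larger than $d(x_{n_0},p)$ and all $\eta_{n_0,i}$. We claim that
$$d(x_n,p)\le cM_n,\qquad\eta_{n,i}\le cM_n\qquad(n\ge n_0,\ i\in I).$$
Assume this for some $n$. Then
$$d(y_n^{(i)},p)\le cM_n-4^{N-i}\theta_n\omega,\qquad i=0,\dots,N.\tag{3.12}$$
Indeed, for $i=0$ the left side is at most $cM_n-\gamma_n(cM_n-d(u,p))$. A step with $i\notin I$ does not increase the distance to $p$. For $i\in I$, (3.3) gives $d(v_n^{(i)},p)\le cM_n+\omega$, so
$$d(y_n^{(i)},p)\le cM_n-(1-\theta_n)4^{N-i+1}\theta_n\omega+\theta_n\omega\le cM_n-4^{N-i}\theta_n\omega.$$
This proves (3.12). By convexity and (3.3),
$$\eta_{n+1,i}\le\theta_nd(y_n^{(i-1)},p)+(1-\theta_n)\eta_{n,i}\le cM_n.$$
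Since $M_n\le M_{n+1}$, the claim follows.

Thus $y_n^{(i-1)}$, $G_iz_n^{(i)}$ and $G_ip$ lie in $B(o,c'M_n)$ for $i\in I$ and some constant $c'$. By (b), inequality (3.4) applies for large $n$, with $\Lambda\le CS(c'M_n)$. Adding it to (3.10) and Lemma 2.4, and using (3.9), we obtain
$$\begin{aligned}V_{n+1}\le{}&V_n-\gamma_n\big[d^2(x_n,p)+(1-\gamma_n)d^2(u,x_n)-d^2(u,p)\big]\\&-c_0\theta_nE_n+\gamma_n\varepsilon_n\big(1+d^2(x_n,p)+E_n\big),\end{aligned}$$
where $c_0>0$ and $\varepsilon_n=C\gamma_nM_n^2S(c'M_n)\to0$. This gives (3.11) with $L_n=c_0M_n-\varepsilon_n$.

For large $n$ we have $\Phi_n\ge\frac12(d^2(x_n,p)+E_n)-d^2(u,p)-1$. By (3.9), there is $K$ such that $\Phi_n\ge0$ whenever $V_n\ge K$ and $n$ is large. Hence $V_{n+1}\le\max\{V_n,K+d^2(u,p)+1\}$, and $\{V_n\}$ is bounded. All points generated by the algorithm are therefore bounded, and
$$\operatorname{dist}(z_{n+1}^{(i)},G_iz_n^{(i)})\le\theta_nR_{n,i}\to0\qquad(i\in I).$$
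Now (∗) follows from Lemma 3.2(3).

**Conclusion in both cases.** The sequence $\{\Phi_n\}$ is bounded below. Consider a subsequence on which $\limsup\Phi_n\le0$. Along it, $x_n$ is bounded and $E_n\to0$. By (3.8), all intermediate points are within $o(1)$ of $x_n$.

Stability and Lemma 2.4 show that this subsequence is an a.f.p.s. of every $J_\lambda^{f_j}$ and of every $G_i$ with $i\notin I$. For $i\in I$ the same follows from (∗) and Lemma 3.2(2), since $\operatorname{dist}(x_n,G_iz_n^{(i)})\to0$. Lemma 3.3 now gives $\liminf d(u,x_n)\ge d(u,p)$ along the subsequence. The formula for $\Phi_n$ forces $d(x_n,p)\to0$ there, and then $V_n\to0$ there by (3.9).

By Lemma 2.6, the whole sequence $\{V_n\}$ tends to zero. Hence $x_n\to p$. □

**Remark 3.6.** The parameter conditions in (b) can be met for every $S$ and every $\{\gamma_n\}$ satisfying (1). Choose $n_1<n_2<\cdots$ with $\gamma_nl^3S(l^2)\le1/2$ for $n\ge n_l$. Put $M_n=l$ for $n_l\le n<n_{l+1}$ and $M_n=1$ for $n<n_1$. If $S(r)=O(r)$, one may take $\gamma_n=(n+1)^{-1}$ and $\theta_n=(n+1)^{-3/4}$. This choice covers CAT($\kappa$) spaces with $\kappa<0$ and Hadamard manifolds with curvature bounded below.

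We record three consequences.

**Corollary 3.7.** *Theorem 1.2 holds.*

*Proof.* Apply Theorem 3.5 with $I=\emptyset$ to the singleton-valued mappings of Lemma 3.1(2). □

**Corollary 3.8.** *Let $X$ be a closed convex subset of a Hilbert space, let $G_i:X\to CB(X)$ be nonspreading with convex values, and let $\Omega\neq\emptyset$. Under condition (1) of Theorem 3.5, the iteration (1.1)–(1.2) with $I=\{1,\dots,N\}$ and $\beta_n^{(i)}=1/4$ converges in norm to $P_\Omega u$.*

**Corollary 3.9.** *Let $X$ be a complete $\mathbb R$-tree, let $G_i:X\to CB(X)$ be $\rho_i$-strictly pseudononspreading with convex values, and let $\Omega\neq\emptyset$. Under conditions (1) and (2) of Theorem 3.5, the iteration (1.1)–(1.2) with $I=\emptyset$ converges strongly to $P_\Omega u$.*

## 4. Application and examples

### 4.1. Convex feasibility with inexact sets

Suppose that a constraint set is not known exactly, and that a query at a point returns only a convex approximation of it.

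**Theorem 4.1.** *Let $D_1,\dots,D_N\in CB(X)$ be convex sets with a common point. Let $G_i:X\to CB(X)$ have convex values and satisfy*
$$\mathcal H(G_iz,D_i)\le\tfrac13\operatorname{dist}(z,D_i)\qquad(z\in X).$$
*Take $f_j=0$ and $I=\{1,\dots,N\}$. If the space and the parameters satisfy (1) and (3) of Theorem 3.5, then (1.1)–(1.2) converges strongly to the projection of $u$ onto $\bigcap_iD_i$.*

*Proof.* The hypothesis gives $F(G_i)=D_i$ and
$$\operatorname{dist}(x,G_iy)+\operatorname{dist}(y,G_ix)\ge\tfrac23\big(\operatorname{dist}(x,D_i)+\operatorname{dist}(y,D_i)\big)\ge2\mathcal H(G_ix,G_iy).$$
So $G_i$ is nonspreading, and Theorem 3.5 applies. □

### 4.2. The role of the stored point

**Example 4.2.** In $\mathbb R^2$, let $A=[(0,0),(2,2)]$, $B=[(0,1),(2,1)]$ and $u=(2,0)$. Put $Gu=B$ and $Gx=A$ for $x\ne u$. Since $\mathcal H(A,B)=1$ and $\operatorname{dist}(u,A)=\sqrt2$, the mapping $G$ is nonspreading. We have $F(G)=A$, and $G$ has no key. For $f(s,t)=|t|$, the solution set is $\Omega=\{(0,0)\}$.

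Take $x_1=u$ and $\lambda_n=1$. If (1.2) is used with $I=\emptyset$, then $y_n^{(0)}=u$ and $x_{n+1}=(2,\beta_n^{(1)})$ for every $n$. So the iterates stay away from $\Omega$ for all choices of $\gamma_n,\beta_n^{(1)}\in(0,1)$. With the stored point and the parameters of Corollary 3.8, they converge to $(0,0)$.

### 4.3. The restrictions on $k$ and on the space

**Definition 4.3.** Consider data $(G_i,f_j,u)$ with convex-valued $G_i$ and $\Omega\neq\emptyset$. A *trap* is a closed convex set $W\ni u$ that contains no point of $\Omega$ nearest to $u$ and satisfies
$$J_\lambda^{f_j}y\in W,\qquad P_{G_iz}y\in W\qquad\text{for all }y,z\in W,\ \lambda>0,\ i,\ j.$$
We say that $X$ has the *rectangle property* if, whenever $v,q,p,a$ are consecutive vertices of an isometrically embedded Euclidean rectangle and $x\in X$,
$$\langle x,q\rangle_v\le0\ \text{ and }\ \langle x,a\rangle_v\le0\quad\Longrightarrow\quad\langle x,p\rangle_v\le0.$$

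A method that starts from $u$ and uses only geodesic combinations, resolvents and projections onto values cannot leave a trap, whatever its parameters and memory.

The product of an infinite tripod and a line lacks the rectangle property. It consists of three half-planes glued along a line. Take a ray from $v$ on that line, and points $x,q,a$ at distance $1$ from $v$, one in each half-plane, at angle $\pi/4$ with the ray. Their mutual angles at $v$ equal $\pi/2$. The fourth vertex $p$ of the square spanned by $q$ and $a$ lies on the ray, so $\angle_v(x,p)=\pi/4$.

**Theorem 4.4.** *Fix a Hadamard space $X$ and $k\in[0,1)$. Consider all data with $\Omega\ne\emptyset$ in which the $G_i:X\to CB(X)$ are convex-valued and $k$-strictly pseudononspreading.*

1. *If $k>0$, some data admit a trap if and only if $X$ is not an $\mathbb R$-tree.*
2. *If $k=0$ and $X$ lacks the rectangle property, some data admit a trap.*
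3. *If $k=0$ and $X$ is proper and has the rectangle property, no data admit a trap.*

*Proof.* (1) Corollary 3.9 excludes traps in trees. If $X$ is not a tree, there are points $x,y,z$ and $e\in[x,y]$ with $e\notin[x,z]\cup[y,z]$. The set $\{b\in[y,z]:e\in[x,b]\}$ is closed, contains $y$ and omits $z$. So it contains a point $b$, necessarily different from $e$, which is a limit of points $b'$ with $e\notin[x,b']$.

Write $[x,b]\cap[x,b']=[x,c]$. Then $\ell=d(c,b)\ge d(e,b)>0$. Put $L=\sqrt{k/(2-k)}$ and choose $b'$ with $d(b,b')\le L\,d(e,b)/8$. The segments $K=[c,b]$ and $K'=[c,b']$ meet only at $c$. Define
$$Tw=\big\{w':\operatorname{dist}(w',K')\le L\max\{0,\ \ell/8-d(w,b)\}\big\},\qquad f=\operatorname{dist}(\cdot,K).$$
The mapping $T$ has convex values and is $L$-Lipschitz, so it is $k$-strictly pseudononspreading. Both $b$ and $c$ belong to $\Omega$.

Let $u\in K$ satisfy $d(c,u)=3\ell/4$, and let $W=B(c,3\ell/4)$. On $W$ we have $Tw=K'$. The mappings $P_{K'}$ and $J^f_\lambda$ are nonexpansive and fix $c$, so they preserve $W$. Finally, $W\cap\Omega=\{c\}$ and $d(u,b)<d(u,c)$. Thus $W$ is a trap.

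(2) Let $v,q,p,a,x$ violate the property. Identify the rectangle with $[0,\ell]\times[0,h]$, where $v=(0,0)$, $q=(\ell,0)$ and $a=(0,h)$. Put $A=[a,p]$ and
$$\tau(y)=\max\{0,\ h-\operatorname{dist}(y,A)\},\qquad Ty=[0,\ell]\times\{\tau(y)\}.$$
The function $\tau$ is $1$-Lipschitz and equals the second coordinate on the rectangle. Hence $\mathcal H(Ty,Tz)=|\tau(y)-\tau(z)|\le\operatorname{dist}(y,Tz)$, and symmetrically in $y,z$. So $T$ is nonspreading, and $F(T)$ is the rectangle.

Since $P_Ax_t\to a$ as $t\downarrow0$, Lemma 2.1 gives
$$\operatorname{dist}^2(x_t,A)\ge h^2-2t\langle x,P_Ax_t\rangle_v\ge h^2-o(t).$$
By convexity, $\operatorname{dist}(\cdot,A)\ge h$ on $W=[v,x]$. Thus $Tz=[v,q]$ and $P_{Tz}y=v$ for all $y,z\in W$. The only fixed point in $W$ is $v$, and $v\ne P_{F(T)}x$ because $\langle x,p\rangle_v>0$. So $W$ is a trap for $u=x$ and $f=0$.

(3) Let $W\ni u$ be closed, convex and invariant as in Definition 4.3. We show that $W$ is invariant under each $P_{F(G_i)}$. These projections exist by Lemmas 3.2 and 3.3, and they are nonspreading by Lemma 2.1(1)–(2). Theorem 3.5, applied to them with $I=\emptyset$ and $x_1=u$, then gives $P_\Omega u\in W$.

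Fix $T=G_i$ and $x\in W$, and let $p=P_{F(T)}x$ and $A=Tp$. With $\gamma_n=1/(n+1)$ and $z_1=x$, define points of $W$ by
$$v_n=P_{Tz_n}x,\qquad z_{n+1}=\gamma_nx\oplus(1-\gamma_n)v_n.$$
By (3.3), $\operatorname{dist}(v_n,A)\le\operatorname{dist}(z_n,A)$. So both sequences are bounded, and $\{z_n\}$ is an a.f.p.s. by Lemma 3.2(3). Put
$$a_n=P_Av_n,\qquad V_n=\operatorname{dist}^2(z_n,A),\qquad\Phi_n=\frac{d^2(v_n,a_n)-d^2(z_{n+1},a_n)}{\gamma_n}.$$
Then $\{\Phi_n\}$ is bounded and $V_{n+1}\le V_n-\gamma_n\Phi_n$.

Consider a subsequence with $\limsup\Phi_n\le0$, and any further subsequence on which $v_n\to v$. Lemma 3.2(2) gives $\mathcal H(Tz_n,Tv)\to0$ along it, so $v\in Tv$ and $v=P_{Tv}x$. Also $a_n\to a=P_Av$. For fixed $t\in(0,1)$ and large $n$, convexity gives
$$-t\Phi_n\le d^2\big((1-t)v_n\oplus tx,\ a_n\big)-d^2(v_n,a_n).$$
Letting $n\to\infty$ and then $t\downarrow0$ yields $\langle x,a\rangle_v\le0$. For $q=P_{Tv}p$ we also have $\langle x,q\rangle_v\le0$.

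Since $v\in Tv$, (3.3) forces $\operatorname{gap}(Tv,A)=\mathcal H(Tv,A)$. Hence $v=P_{Tv}a$ and $p=P_Aq$. Unless $p=q$ or $p=a$, Lemma 2.1(2) and (4) show that $v,q,p,a$ are the vertices of a Euclidean rectangle. In every case $\langle x,p\rangle_v\le0$, so
$$d^2(x,p)\ge d^2(x,v)+d^2(v,p).$$
As $v\in F(T)$, this implies $v=p$. Thus $\mathcal H(Tz_n,A)\to0$ and $V_n\to0$ along the further subsequence.

By properness, the hypothesis of Lemma 2.6 holds, so $V_n\to0$. By (3.3), $\mathcal H(Tz_n,A)\to0$ for the whole sequence. Hence $v_n\to P_Ax=p$, and $p\in W$. □

### 4.4. Conclusion

The gate condition is unnecessary for mappings with gated values. With one stored point per mapping, it is also unnecessary for convex-valued nonspreading mappings in Hadamard spaces that are smooth or CAT($\kappa$) with $\kappa<0$. For methods of the kind considered here, the second statement extends neither to $k>0$ outside trees nor to all Hadamard spaces.

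Theorem 4.4(3) reaches the solution through an iterated limit. We do not know whether the single iteration (1.1)–(1.2) converges, for suitable parameters, in every proper space with the rectangle property. We also do not know whether the bound $1/3$ in Theorem 3.5 is optimal.
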